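\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,booktabs}
\usepackage{hyperref}

\newcommand{\itms}{\mathcal{M}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\sw}{\mathsf{sw}}
\newcommand{\osw}{\mathsf{s}^*}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\bf The Price of Truthfulness in Threshold Approval Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study mechanisms without money that compute a random perfect matching of $n$ agents to $n$ items. The agents have unit-sum utilities and report only how these compare with $t$ fixed, common thresholds. When incentives are ignored, the best distortion is known to be $\Theta(n^{1/(t+1)})$. We show that under truthfulness in expectation it is $\Theta(n)$, for any number of thresholds, even though rankings allow distortion $O(\sqrt n)$. We then consider $\alpha$-truthful mechanisms, in which misreporting multiplies an agent's expected utility by at most $\alpha$. Their best distortion on sincere reports is $\Theta(n/\alpha^t+\sqrt n)$ for constant $t\ge2$ and $\alpha\le n^{1/(2t-2)}$; it is $\Theta(n/\alpha+n^{1/(t+1)})$ for $\alpha\ge n^{1-1/t}$; and it is $\Theta(\sqrt{n/\alpha})$ for $t\ge\log_2 n$ and $2\le\alpha\le n$. Finally, for every constant $d\in(1/2,1)$ and every $\varepsilon\in[1/n,1]$, we show that $\Theta(\log n/\sqrt\varepsilon)$ thresholds are necessary and sufficient for a $(1+\varepsilon)$-truthful mechanism to have distortion at most $n^d$.
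\end{abstract}

\section{Introduction}

A reviewer who bids on papers sorts them into a few categories of interest. She also knows that her bids decide what she will have to read. She may therefore promote a paper that narrowly misses her top category, or demote several that belong there in order to single out her favorite. An assignment procedure can rely on the categories only if such adjustments do not pay off too well.

Latifian and Voudouris~\cite{LV} modeled these bids as \emph{threshold approvals}, where each category consists of the items whose utility lies between two consecutive thresholds. They measured a mechanism by its \emph{distortion}, the worst-case ratio between the optimal social welfare and the welfare that the mechanism obtains. For $n$ agents and $t$ thresholds, they proved that the best distortion of a randomized mechanism is $\Theta(n^{1/(t+1)})$. Their analysis takes the reports at face value, and they list truthfulness among the directions for future work.

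Truthfulness must cost something, since no truthful mechanism has distortion $o(\sqrt n)$, even if it elicits the exact utilities~\cite{FFZ}. However, distortion $O(\sqrt n)$ is attained truthfully with rankings~\cite{FFZ}, and non-truthfully with a single threshold~\cite{LV}. One might thus expect that sufficiently many thresholds attain it truthfully. We show that they do not, and we quantify how much manipulability has to be tolerated before thresholds become useful.

\subsection{Our Contribution}

We work in the one-sided matching model of~\cite{LV}. Utilities are unit-sum, the thresholds are fixed and common to all agents, every agent receives an item, and there are no payments. A mechanism is \emph{$\alpha$-truthful} if no agent can multiply her expected utility by more than $\alpha$ by misreporting. Distortion is always evaluated on sincere reports.

Our first result is that every truthful mechanism has distortion at least $(1-1/e)n/2$, whatever the number and the position of its thresholds. Up to a constant factor, nothing is better than ignoring the reports. The reason is that an agent's lottery cannot change when one of her utilities crosses a threshold other than $1/n$.

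We then show that the impossibility is robust. Table~\ref{tab} lists our tight bounds; the lower bounds are in Section~\ref{sec:lower} and the upper bounds in Section~\ref{sec:upper}. For constant $t$, each threshold improves the distortion by a factor of only $\Theta(\alpha)$ until $\sqrt n$ is reached, and the distortion $O(n^{1/(t+1)})$ of~\cite{LV} is attainable if and only if $\alpha=\Omega(n^{t/(t+1)})$. For $t\in\{1,2\}$ the table covers every $\alpha$. For $3\le t<\log n$ there is an intermediate range of $\alpha$ that we do not settle in general.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Thresholds & Incentives & Best distortion\\
\midrule
any $t$ & $\alpha=1$ & $\Theta(n)$\\
constant $t\ge2$ & $1\le\alpha\le n^{1/(2t-2)}$ & $\Theta(n/\alpha^t+\sqrt n)$\\
any $t$ & $\alpha\ge n^{1-1/t}$ & $\Theta(n/\alpha+n^{1/(t+1)})$\\
$t\ge\log n$ & $2\le\alpha\le n$ & $\Theta(\sqrt{n/\alpha})$\\
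\bottomrule
\end{tabular}
\caption{Tight bounds for $\alpha$-truthful randomized mechanisms. The hidden constants depend on $t$ in the second row and are absolute in the others.}
\label{tab}
\end{table}

In Section~\ref{sec:almost} we consider $\alpha=1+\varepsilon$ with $\varepsilon\in[1/n,1]$. Rounding all utilities to within a factor $1+\varepsilon$ would take about $\log n/\varepsilon$ thresholds. We show that the number needed for distortion $n^d$, for any constant $d\in(1/2,1)$, is in fact $\Theta(\log n/\sqrt\varepsilon)$.

\subsection{Related Work}

Distortion was introduced by Procaccia and Rosenschein~\cite{PR}. Threshold approvals have been analyzed in participatory budgeting~\cite{BNPS}, in matching~\cite{LV}, and in multiwinner voting~\cite{BDG,LNV}. Bhaskar, Dani and Ghosh~\cite{BDG} point out that threshold mechanisms are potentially manipulable, and they design truthful voting rules based on rankings. For matching, there are also tradeoffs between distortion and the number of binary threshold queries~\cite{MML} or value queries~\cite{ABFV,AFV}. These tradeoffs assume sincere answers.

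Apart from~\cite{LV}, the closest work is that of Filos-Ratsikas, Frederiksen and Zhang~\cite{FFZ}. They show that random priority has distortion $O(\sqrt n)$ and that every truthful mechanism has distortion $\Omega(\sqrt n)$. To our knowledge, this was also the best lower bound known for truthful threshold mechanisms. Their hard instance has a few agents with a strong favorite and many identical agents who compete for the same items. Our Lemma~\ref{lem:reduction} uses a random version of it, and the term $\sqrt{n/\alpha}$ in Theorem~\ref{thm:lower} is a direct extension of their argument. The other lower bounds exploit the geometry of threshold reports.

We borrow several standard tools. The parameter $\alpha$ is the incentive ratio of Chen, Deng and Zhang~\cite{CDZ}. Studying truthfulness through the convex indirect utility function goes back to Rochet~\cite{Rochet}, and it is known that truthfulness restricts how finitely many reports can partition a type space (see~\cite{FK}). Our mechanisms use the geometric thresholds and the mixing with a uniform matching from~\cite{LV}, and most of them are variants of random priority. The one in Section~\ref{sec:almost} adapts the pseudospherical scoring rule (see~\cite{GR}).

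\section{The One-Sided Matching Problem}

There are $n\ge4$ agents and a set $\itms$ of $n$ items. Let $\Delta$ be the set of non-negative vectors indexed by $\itms$ whose entries sum to $1$. Agent $i$ has a utility vector $u_i\in\Delta$. A \emph{matching} is a bijection between agents and items, and its \emph{social welfare} is the sum of the utilities of the agents for their items. We write $\osw$ for the maximum social welfare. For a set $B$ of items, $\phi_B\in\Delta$ is the vector that is uniform on $B$, and $u(B)=\sum_{a\in B}u(a)$. We let $e_a=\phi_{\{a\}}$ and denote the all-ones vector by $\one$. Logarithms are base $2$.

\paragraph{Elicitation method.}
Given $t\ge1$ thresholds $1=\tau_0>\tau_1>\dots>\tau_t>0$, the \emph{sincere ballot} $S(u)$ of $u\in\Delta$ is the partition of $\itms$ into the sets $S_k=\{a:\tau_k<u(a)\le\tau_{k-1}\}$ for $k\in[t]$, and the set $S_{t+1}$ of remaining items. Items outside $S_{t+1}$ are \emph{approved}. An agent may submit any ballot that is sincere for some vector in $\Delta$.

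\paragraph{Mechanisms and distortion.}
A \emph{mechanism} fixes the thresholds and maps each profile of ballots to a distribution over matchings. We write $\sw$ for its expected social welfare when all ballots are sincere. Its \emph{distortion} is the supremum of $\osw/\sw$ over all utility profiles. The uniformly random matching has $\sw=1$, and hence distortion at most $n$.

\paragraph{Incentives.}
Let $x_i(S,\mathbf S_{-i})\in\Delta$ be the distribution of the item of agent $i$ when she submits $S$ and the others submit $\mathbf S_{-i}$. For $\alpha\ge1$, the mechanism is \emph{$\alpha$-truthful} if
\[
u\cdot x_i(S,\mathbf S_{-i})\le\alpha\; u\cdot x_i(S(u),\mathbf S_{-i})
\qquad\text{for all } i,\ u\in\Delta,\ S,\ \mathbf S_{-i}.
\]
It is \emph{truthful} if this holds with $\alpha=1$. We denote by $\dist(t,\alpha)$ the infimum of the distortion over $\alpha$-truthful mechanisms with at most $t$ thresholds.

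\section{Lower Bounds}\label{sec:lower}

We start by reducing the problem to one about a single agent. A \emph{rule} $X$ maps ballots to lotteries in $\Delta$. We associate two functions with it:
\[
V(u)=u\cdot X(S(u))\qquad\text{and}\qquad F(u)=\max_S\ u\cdot X(S).
\]
The function $F$ is defined on all non-negative vectors. It is continuous, convex, monotone and positively homogeneous, and $V\le F$ on $\Delta$. The rule is \emph{$\alpha$-truthful} if $F\le\alpha V$ on $\Delta$.

For $W\subseteq\itms$, let $\Pi_W$ be the group of permutations of $\itms$ that fix all items outside $W$. The rule is \emph{$W$-neutral} if $X(\pi S)=\pi X(S)$ for all $\pi\in\Pi_W$. In that case $V$ and $F$ are invariant under $\Pi_W$, and items of $W$ that lie in the same set of a ballot get the same probability.

\begin{lemma}\label{lem:reduction}
Consider an $\alpha$-truthful mechanism with finite distortion $D$, a set $W$ of $K$ items, and $w\in\Delta$ supported in $W$. There is an $\alpha$-truthful $W$-neutral rule with the same thresholds such that
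\[
(n-K)V(\phi_W)\le1
\quad\text{and}\quad
D\big((n-K)V(\phi_W)+KV(w)\big)\ge(1-1/e)K\|w\|_\infty .
\]
In particular, if $W=\itms$ then $D\cdot V(w)\ge(1-1/e)\|w\|_\infty$.
\end{lemma}

\begin{proof}
Draw the utilities of the agents independently. With probability $K/n$ an agent is \emph{special} and has utility $\pi w$ for a uniformly random $\pi\in\Pi_W$. Otherwise she is \emph{ordinary} and has utility $\phi_W$. Define
\[
X(S)=\E\big[\pi^{-1}x_i(\pi S,\mathbf S_{-i})\big],
\]
where the agent $i$ and $\pi\in\Pi_W$ are uniform and independent, and $\mathbf S_{-i}$ consists of the sincere ballots of the other agents. Averaging over $\Pi_W$ makes $X$ $W$-neutral. Since $u\cdot X(S)=\E[(\pi u)\cdot x_i(\pi S,\mathbf S_{-i})]$ and $\pi S(u)=S(\pi u)$, the rule is $\alpha$-truthful.

The expected total utility is $KV(w)$ for the special agents and $(n-K)V(\phi_W)$ for the ordinary ones. The latter is at most $1$, because the ordinary agents value only $K$ items, each at $1/K$.

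Fix an item $a_0$ that maximizes $w$, and call $\pi(a_0)$ the favorite of a special agent who drew $\pi$. A given item of $W$ is the favorite of a given agent with probability $1/n$, and so it is the favorite of some agent with probability at least $1-1/e$. Giving each such item to one such agent shows that $\E[\osw]\ge(1-1/e)K\|w\|_\infty$. The lemma follows from $D\E[\sw]\ge\E[\osw]$.
\end{proof}

We can now settle the case of exact truthfulness.

\begin{theorem}\label{thm:exact}
Every truthful mechanism, with any finite number of thresholds, has distortion at least $(1-1/e)\,n/2$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:reduction} with $W=\itms$ and $w=e_a$, it suffices to show that every truthful $\itms$-neutral rule has $V(e_a)\le2/n$. For such a rule, $V=F$ is continuous on $\Delta$. We may assume that $1/n$ is a threshold, since the rule can ignore it. Call $u\in\Delta$ \emph{generic} if its entries are positive and none of them equals a threshold.

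\emph{Crossing one threshold.} Suppose that $u$ has positive entries and that exactly one of them, $u(a)$, equals a threshold $\tau$. The generic vectors near $u$ receive a lottery $x^+$ if their entry at $a$ is above $\tau$, and a lottery $x^-$ if it is below. By continuity of $V$,
\[
(u+h)\cdot(x^+-x^-)=0\quad\text{for all small $h$ with $h(a)=0$ and $h\cdot\one=0$.}
\]
Hence $x^+-x^-$ is constant outside $a$, and we can write it as $\beta e_a-\beta'\one$. Taking $h=0$ gives $\beta'=\beta\tau$. Since both lotteries sum to $1$, we also have $\beta'=\beta/n$. Therefore
\begin{equation}\label{eq:jump}
x^+-x^-=\beta\,(e_a-\one/n),\qquad\text{where $\beta=0$ unless $\tau=1/n$.}
\end{equation}

\emph{Only the threshold $1/n$ matters.} Let $P(u)=\{a:u(a)>1/n\}$, and take generic $u,u'$ with $P(u)=P(u')$. The vectors with two entries equal to thresholds lie in finitely many affine subspaces of codimension two. After a small perturbation of $u'$ that preserves its ballot, the segment from $u$ to $u'$ avoids these subspaces. It then crosses thresholds one at a time, and it never crosses $1/n$. By~\eqref{eq:jump}, $u$ and $u'$ receive the same lottery. By neutrality, a generic $u$ with $|P(u)|=s$ thus receives some probability $p_s$ for each item in $P(u)$ and some probability $q_s$ for each other item, where $1\le s\le n-1$.

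\emph{The threshold $1/n$ matters little.} Let $1\le s\le n-2$. For small $\xi>0$, consider a vector with $s$ entries $1/n+\xi/s$, one entry $1/n$, and $n-1-s$ entries $1/n-\xi/(n-1-s)$. Applying~\eqref{eq:jump} there gives $p_{s+1}-p_s=q_{s+1}-q_s$. Hence $p_1-q_1=p_{n-1}-q_{n-1}\le1/(n-1)$. As $p_1+(n-1)q_1=1$, we get
\[
np_1=1+(n-1)(p_1-q_1)\le2 .
\]
Finally, $e_a$ is a limit of generic vectors with $P(u)=\{a\}$, and so $V(e_a)=p_1\le2/n$.
\end{proof}

\begin{remark}
The distribution of utilities behind Theorem~\ref{thm:exact} does not depend on the thresholds, and the bound $2/n$ can be applied to each agent separately. The theorem therefore also holds for thresholds that differ between agents or are drawn at random, provided that they are announced before any ballot is cast and the mechanism is truthful for every draw.
\end{remark}

For $\alpha>1$ the function $V$ need not be continuous, and we argue scale by scale. Let $L=\lfloor\log n\rfloor$, fix sets of items $W_0\subset\dots\subset W_L$ with $|W_j|=2^j$, and write $\phi_j=\phi_{W_j}$ and $g_j=F(\phi_j)$. If the rule is $W_{j+1}$-neutral, then
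\begin{equation}\label{eq:double}
g_{j+1}\le g_j\le2g_{j+1}.
\end{equation}
The first inequality follows from convexity and neutrality, and the second from $\phi_j\le2\phi_{j+1}$.

Call the interval $I_j=[2^{-j-1},2^{-j})$ \emph{empty} if it contains no threshold, and \emph{occupied} otherwise. If $j\le k$, the intervals $I_j,\dots,I_k$ are empty, and the rule is $W_k$-neutral, then
\begin{equation}\label{eq:hide}
V\big((\phi_j+\phi_k)/2\big)=V(\phi_k).
\end{equation}
Indeed, both vectors have support $W_k$, where their entries lie in $[2^{-k-1},2^{-j}]$. They thus have the same ballot, and its lottery is constant on $W_k$.

The next lemma says that low distortion forces a rule to treat a concentrated utility vector much better than a flat one. The lemma after it limits how much each threshold can contribute to this.

\begin{lemma}\label{lem:gain}
Consider an $\alpha$-truthful mechanism with distortion $D\le n/32$, and let $m$ be the integer with $8D\le2^m<16D$. For every $w\in\Delta$ supported in $W_m$ with $\|w\|_\infty\ge1/2$, there is an $\alpha$-truthful $W_m$-neutral rule with the same thresholds such that $V(\phi_m)\le2/n$ and $V(w)\ge1/(8D)$.
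\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:reduction} with $K=2^m\le n/2$. It gives $V(\phi_m)\le2/n$ and $D(1+KV(w))\ge K/4$. Since $D\le K/8$, the claim follows.
\end{proof}

\begin{lemma}\label{lem:chain}
In the setting of Lemma~\ref{lem:gain}, if exactly $r$ of $I_0,\dots,I_m$ are occupied, then $D\ge n/(16(8\alpha)^r)$.
\end{lemma}

\begin{proof}
Let $j_1<\dots<j_r$ be the occupied indices, let $j_{r+1}=m+1$, and put $k_s=\max\{j_s-1,0\}$. Apply Lemma~\ref{lem:gain} to $w=(\phi_0+\phi_{k_1})/2$. We have $V(w)=V(\phi_{k_1})$, trivially if $k_1=0$ and by~\eqref{eq:hide} otherwise.

We claim that $V(\phi_{k_s})\le8\alpha V(\phi_{k_{s+1}})$ for all $s\in[r]$. If $k_{s+1}\le k_s+2$, then~\eqref{eq:double} gives
\[
V(\phi_{k_s})\le g_{k_s}\le4g_{k_{s+1}}\le4\alpha V(\phi_{k_{s+1}}).
\]
Otherwise, let $\ell=k_s+2>j_s$. The intervals $I_\ell,\dots,I_{k_{s+1}}$ are empty. Using~\eqref{eq:double}, monotonicity, $\alpha$-truthfulness and~\eqref{eq:hide}, we obtain
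\[
V(\phi_{k_s})\le4g_\ell\le8F\big((\phi_\ell+\phi_{k_{s+1}})/2\big)\le8\alpha V(\phi_{k_{s+1}}).
\]
Since $k_{r+1}=m$, we conclude that $1/(8D)\le V(w)\le(8\alpha)^r\cdot2/n$.
\end{proof}

So only the thresholds above roughly $1/D$ help with incentives, while the smaller ones are still needed for information. The following theorem expresses this conflict.

\begin{theorem}\label{thm:lower}
For every $\alpha$-truthful mechanism with at most $t$ thresholds, there is $r\in[t]$ such that its distortion is at least
\[
\frac1{32}\max\left\{\frac{n}{(8\alpha)^r},\ \ n^{1/(t-r+2)},\ \ \sqrt{\frac n\alpha}\right\}.
\]
\end{theorem}

\begin{proof}
We may assume that the distortion $D$ is at most $n/32$. Let $m$ and $r$ be as in Lemma~\ref{lem:chain}, which gives the first bound.

Suppose that $I_j,\dots,I_k$ are empty, where $j\le k\le L$. Apply Lemma~\ref{lem:reduction} with $W=\itms$ and $w=(\phi_j+\phi_k)/2$. Then $D\cdot V(w)\ge2^{-j-2}$, while $V(w)=V(\phi_k)\le2^{-k}$ by~\eqref{eq:hide}. Hence $2^{k-j}\le4D$, that is, a run of empty intervals has length at most $\log(8D)$. Since $2^m\ge8D$, this implies $r\ge1$. At most $t-r$ of $I_{m+1},\dots,I_L$ are occupied, and so
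\[
L-m\le(t-r)+(t-r+1)\log(8D).
\]
Thus $n<2^{L+1}\le2^m(16D)^{t-r+1}\le(16D)^{t-r+2}$, which gives the second bound.

For the third, Lemma~\ref{lem:gain} with $w=\phi_0$ and~\eqref{eq:double} yield $1/(8D)\le g_0\le2^mg_m\le16D\cdot2\alpha/n$.
\end{proof}

\section{Upper Bounds}\label{sec:upper}

All our mechanisms use thresholds $\tau_k=\delta^{-k}$ for some $\delta>1$. Let $\tau$ denote the smallest of them. A ballot determines the \emph{rounded utility} $\hat u$, which equals $\tau_k$ on an approved set $S_k$ and $0$ on the unapproved items. For a sincere ballot, $\hat u(a)\le u(a)\le\delta\hat u(a)$ if $a$ is approved, and $u(a)\le\tau$ otherwise. We begin with a family of mechanisms that we use again in Section~\ref{sec:almost}.

\begin{definition}
A \emph{serial mechanism} specifies, for each ballot and each non-empty $A\subseteq\itms$, a \emph{claim vector} $y\in\mathbb R_{\ge0}^A$ with $\|y\|_1\le1$. With probability $1/2$ it outputs a uniformly random matching. Otherwise it serves the agents in uniformly random order. An agent who faces the set $A$ of available items \emph{claims} and receives $a\in A$ with probability $y(a)$. With the remaining probability she \emph{draws} a uniformly random item of $A$.
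\end{definition}

Let $A_i$ be the set that agent $i$ faces in the serial branch, and let $Q$ be the expected number of claimed items in that branch. Given $u$ and $A$, let $\mu=u(A)/|A|$ and
\[
U(y)=y\cdot u+(1-\|y\|_1)\mu .
\]
The expected utility of an agent is $\frac12\E[1/n+U(y)]$, so $\sw\ge1/2$. Moreover, $A_i$ does not depend on the ballot of $i$. Hence the mechanism is $\alpha$-truthful if, for all $u$ and $A$, the claim vector $y$ of the sincere ballot and the claim vector $y'$ of any other ballot satisfy
\begin{equation}\label{eq:ic}
1/n+U(y')\le\alpha\,(1/n+U(y)).
\end{equation}

\begin{lemma}\label{lem:serial}
Every serial mechanism satisfies $\osw\le6\big(Q+\sum_i\E[\max_{a\in A_i}u_i(a)]\big)$.
\end{lemma}

\begin{proof}
Let $a_i$ be the item of agent $i$ in an optimal matching. With probability at least $1/3$, she is among the first $\lceil n/3\rceil$ agents. She then has fewer than $n/3$ predecessors, each facing more than $2n/3$ items, so one of them draws $a_i$ with conditional probability at most $1/2$. Hence $\Pr[a_i\in A_i]+\Pr[a_i\text{ is claimed}]\ge1/6$. Multiply by $u_i(a_i)\le1$ and sum over $i$, noting that the items $a_i$ are distinct.
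\end{proof}

\begin{theorem}\label{thm:small}
For all $t\ge1$ and $\alpha\ge2$, we have $\dist(t,\alpha)=O(n/\alpha^t+\sqrt n)$.
\end{theorem}

\begin{proof}
Choose $\delta\in[2,\alpha]$ and $s\in[t]$ with $\frac12\min\{\alpha^t,\sqrt n\}\le\delta^s\le\sqrt n$. If $2^t\le\sqrt n$, we can take $s=t$ and $\delta=\min\{\alpha,n^{1/(2t)}\}$; otherwise we take $\delta=2$ and $s=\lfloor\log\sqrt n\rfloor$. We use $s$ thresholds, so $\tau=\delta^{-s}\ge1/\sqrt n$. Let $k=\lfloor\delta\rfloor$ and $q=1/(2n\tau)$, and note that $kq\le1/(2n\tau^2)\le1/2$.

Let $T$ consist of $k$ approved items of $A$ with the largest rounded utility, or of all approved items of $A$ if there are fewer. We analyze the serial mechanism in which each item of $T$ is claimed with probability $q$.

For every $T'\subseteq A$ with $|T'|\le k$, we have $u(T')\le\delta\hat u(T')+k\tau\le\delta u(T)+\delta\tau$. Since $\delta\ge2$,
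\[
\frac1n+U(y')\le\frac1n+\mu+\delta q\,u(T)+\frac{\delta}{2n}
\le\delta\Big(\frac1n+\frac\mu2+q\,u(T)\Big)\le\delta\Big(\frac1n+U(y)\Big),
\]
which proves~\eqref{eq:ic}.

Next, $\max_{a\in A}u(a)\le2u(T)+\tau$. This is clear if the best item $a$ is in $T$ or is unapproved. Otherwise $T$ has $k\ge\delta/2$ items, each of utility at least $u(a)/\delta$. Let $Z=\sum_i\E[u_i(T_i)]$, where $T_i$ is the set of agent $i$. Then $\sw\ge qZ/2$. Also $Q\le qZ/\tau$, as only approved items are claimed. By Lemma~\ref{lem:serial} and $\sw\ge1/2$,
\[
\osw\le6\,(qZ/\tau+2Z+n\tau)\le6\,(2/\tau+10n\tau)\,\sw\le72\,n\tau\cdot\sw .
\]
The theorem follows from the choice of $\delta^s=1/\tau$.
\end{proof}

When $\alpha$ is large, it is enough to keep all assignment probabilities within a factor $\alpha$ of each other.

\begin{theorem}\label{thm:large}
For all $t\ge1$ and $\alpha\ge1$, we have $\dist(t,\alpha)=O(n/\alpha+n^{1/(t+1)})$.
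\end{theorem}

\begin{proof}
For $\alpha<16$ the uniformly random matching suffices. Otherwise let $b=\lceil4n/\alpha\rceil$ and $\delta=n^{1/(t+1)}$, so that $\tau=\delta/n$. Scan the approved agent--item pairs in non-increasing order of rounded utility, and add a pair to a graph $H$ if both of its endpoints have degree less than $b$. For each agent or item $v$, let $\rho_v=1-\deg_H(v)/(2b)\in[1/2,1]$. Let $R=\sum_i\rho_i=\sum_a\rho_a\in[n/2,n]$. The matrix
\[
x_i(a)=\frac{\mathbb I[(i,a)\in H]}{2b}+\frac{\rho_i\rho_a}{R}
\]
is doubly stochastic, and so, by the Birkhoff--von Neumann theorem, it is realized by a distribution over matchings. Its entries lie between $1/(4n)$ and $1/(2b)+2/n$, and thus so does the expected utility of any agent under any ballots. The ratio of these bounds is $2n/b+8\le\alpha$, so the mechanism is $\alpha$-truthful.

Let $u(H)=\sum_{(i,a)\in H}u_i(a)$. We have $\sw\ge1/4$ and $\sw\ge u(H)/(2b)$. Consider the pairs of an optimal matching. The unapproved ones contribute at most $n\tau=\delta$, and those in $H$ at most $u(H)$. Every other pair $(i,a)$ has an endpoint incident to $b$ edges of $H$, each of utility at least $u_i(a)/\delta$. An edge of $H$ is counted in this way at most twice, so these pairs contribute at most $2\delta u(H)/b$. Altogether, $\osw\le(2b+8\delta)\sw$.
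\end{proof}

With many thresholds we can do better. We give each agent a chance of choosing early, which is worth at least a $\Theta(1/\alpha)$ fraction of anything that she could gain by manipulating a welfare-maximizing step.

\begin{theorem}\label{thm:many}
For all $t\ge1$ and $2\le\alpha\le n$, we have $\dist(t,\alpha)=O\big(n/\alpha^t+n^{1/t}\sqrt{n/\alpha}\big)$.
\end{theorem}

\begin{proof}
Let $\delta=n^{1/t}$, so that $\tau=1/n$. Let $K=\lceil\delta\sqrt{n/\alpha}\rceil$ and $q=\frac12\sqrt{\alpha/n}$. If $\alpha<4\delta$, the claim follows from Theorem~\ref{thm:small}. If $K\ge n$, the uniformly random matching suffices. Assume that neither is the case.

With probability $1/2$, output a uniformly random matching. Otherwise, order the agents uniformly at random, and give each of the first $K$ in turn an available item of largest rounded utility, breaking ties in a fixed order. Then, with probability $q$, match the remaining agents and items so as to maximize the total rounded utility. With probability $1-q$, match them uniformly at random.

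Fix an agent $i$ with utility $u$, the ballots of the others, and their relative order. Let $A^\ell$ be the set of items left after the first $\ell$ of the others have chosen. In position $\ell\le K$ agent $i$ faces $A^{\ell-1}$, and in any later position she is matched within $A^K$. Let
\[
Y=\frac1n\sum_{\ell=0}^{K-1}\max_{a\in A^\ell}u(a)\ \ge\ \frac Kn\max_{a\in A^K}u(a),
\qquad
\nu=\Big(1-\frac Kn\Big)(1-q)\frac{u(A^K)}{|A^K|}.
\]
Under any ballot, twice her expected utility is at most $1/n+\nu+(1+qn/K)Y$. Under the sincere ballot it is at least $1/n+\nu$, and also at least $1/n+(Y-\tau)/\delta\ge Y/\delta$. The ratio is therefore at most $1+\delta+\delta qn/K\le2\delta+\alpha/2\le\alpha$.

At most $2K$ pairs of an optimal matching involve one of the first $K$ agents or their items. The other pairs have total rounded utility at least $(\osw-2K-n\tau)/\delta$. Hence $\sw\ge q(\osw-2K-1)/(2\delta)$. Since also $\sw\ge1/2$, the distortion is at most $2\delta/q+4K+2=O(\delta\sqrt{n/\alpha})$.
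\end{proof}

\begin{corollary}
All bounds in Table~\ref{tab} hold. Moreover, for constant $t$, we have $\dist(t,\alpha)=O(n^{1/(t+1)})$ if and only if $\alpha=\Omega(n^{t/(t+1)})$.
\end{corollary}

\begin{proof}
The first row follows from Theorem~\ref{thm:exact} and the uniformly random matching. The other upper bounds are Theorems~\ref{thm:small}, \ref{thm:large} and~\ref{thm:many}, with the uniformly random matching covering $\alpha<2$ in the second row. For the lower bounds, take $r$ from Theorem~\ref{thm:lower}.

In the second row, the case $r=t$ gives the claim directly. If $r<t$, we use $n/\alpha^{t-1}\ge\max\{n/\alpha^t,\sqrt n\}$. In the third row, the case $r=1$ gives the claim directly. If $r\ge2$, we use $n^{1/t}\ge\max\{n/\alpha,n^{1/(t+1)}\}$. The fourth row is the last term of Theorem~\ref{thm:lower}.

Finally, for constant $t$ and large $n$, distortion $O(n^{1/(t+1)})$ forces $r=1$, and hence $\alpha=\Omega(n^{t/(t+1)})$. The converse is Theorem~\ref{thm:large}.
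\end{proof}

\section{Almost Truthful Mechanisms}\label{sec:almost}

By Theorem~\ref{thm:small}, $O(\log n)$ thresholds give distortion $O(\sqrt n)$ when $\alpha=2$. By Theorem~\ref{thm:exact}, no number of thresholds gives distortion $o(n)$ when $\alpha=1$. We now study the transition between these cases.

For the lower bound, we concentrate the utility on two disjoint blocks of items independently. The thresholds cut the resulting square of utility vectors into a grid, and each cell of the grid permits an interaction of only $O(\varepsilon)$ between the blocks. A useful rule needs a constant interaction, and therefore $\Omega(1/\varepsilon)$ cells, at a constant fraction of all scales.

\begin{theorem}\label{thm:epslower}
For every $\gamma\in(0,1)$ there are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and $\varepsilon\in(0,1]$, every $(1+\varepsilon)$-truthful mechanism with distortion $D\le n^{1-\gamma}$ uses at least $c\log n/\sqrt\varepsilon$ thresholds.
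\end{theorem}

\begin{proof}
For large $n$ we have $D\le n/32$. Take $m$ and the rule given by Lemma~\ref{lem:gain} for $w=\phi_0$. Then
\begin{equation}\label{eq:ends}
g_0\ge n^{\gamma-1}/8\qquad\text{and}\qquad g_m\le2V(\phi_m)\le4/n .
\end{equation}
Let $\sigma=2^{\gamma/2}$, and fix an integer $k$, depending only on $\gamma$, with $\sigma(1-2^{1-k})\ge1+\sigma^{-k}$. For $1\le j\le m-k$, let $r_j$ be the number of thresholds in $[2^{-j-2k},2^{-j})$. We first show that
\begin{equation}\label{eq:rec}
\big(1-2^{-k}-2\varepsilon(r_j+1)^2\big)\,g_{j-1}\le g_j+g_{j+k}.
\end{equation}

Split $W_{j+k}$ into halves $B$ and $B'$, and pick $C\subset B$ and $C'\subset B'$ of size $2^{j-1}$. Let $\theta=1-2^{-k}$. For $y,z\in[0,\theta]$, define
\[
u_{y,z}=\tfrac12\big((1-y)\phi_B+y\phi_C\big)+\tfrac12\big((1-z)\phi_{B'}+z\phi_{C'}\big),
\qquad\Phi(y,z)=F(u_{y,z}).
\]
By convexity, neutrality and~\eqref{eq:double}, we have $\Phi\le g_{j-1}$ everywhere, $\Phi(\theta,\theta)\le g_j$, and $\Phi(0,0)=g_{j+k}$. By monotonicity, $\Phi(\theta,0)$ and $\Phi(0,\theta)$ are both at least $\theta g_{j-1}/2$.

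As $y$ grows from $0$ to $\theta$, the entries on $B\setminus C$ decrease from $2^{-j-k}$ to $2^{-j-2k}$, and those on $C$ increase from $2^{-j-k}$ to less than $2^{-j}$. So they meet a threshold for at most $r_j$ values of $y\in(0,\theta)$. The same holds for $z$. These values cut $[0,\theta]^2$ into at most $(r_j+1)^2$ rectangles, and the sincere ballot is constant in the interior of each.

Consider one such rectangle $[y,y']\times[z,z']$, with ballot $S$. The function $\ell(y,z)=u_{y,z}\cdot X(S)$ is affine. In the interior we have $\ell\le\Phi\le(1+\varepsilon)\ell$, and by continuity this extends to the boundary. Thus $0\le\Phi-\ell\le\varepsilon g_{j-1}$ on the rectangle. Since the following expression vanishes for affine functions,
\[
\Phi(y',z)+\Phi(y,z')-\Phi(y,z)-\Phi(y',z')\le2\varepsilon g_{j-1}.
\]
Summed over all rectangles, the left side telescopes to $\Phi(\theta,0)+\Phi(0,\theta)-\Phi(0,0)-\Phi(\theta,\theta)$. This proves~\eqref{eq:rec}.

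Call $j\in[m]$ \emph{sparse} if $j\le m-k$ and $2\varepsilon(r_j+1)^2\le2^{-k}$. Let $G_j=\max_{j\le i\le m}\sigma^ig_i$. For sparse $j$, inequality~\eqref{eq:rec} gives $(1-2^{1-k})\sigma^jg_{j-1}\le(1+\sigma^{-k})G_j$, and so $G_{j-1}\le G_j$ by the choice of $k$. For every other $j$, \eqref{eq:double} gives $G_{j-1}\le2G_j$. If $J$ indices are not sparse, then
\[
g_0\le G_0\le2^J\sigma^mg_m\le2^Jn^{\gamma/2}g_m ,
\]
and~\eqref{eq:ends} implies $J\ge\frac\gamma2\log n-5$.

Suppose that $\varepsilon\le2^{-k-3}$. Every $j\le m-k$ that is not sparse has $r_j+1>\sqrt{2^{-k-1}/\varepsilon}\ge2$, and hence $r_j\ge\sqrt{2^{-k-3}/\varepsilon}$. Each threshold is counted by at most $2k$ of the numbers $r_j$. Therefore $2kt\ge(J-k)\sqrt{2^{-k-3}/\varepsilon}$, as required.

If instead $\varepsilon>2^{-k-3}$, then $1/\sqrt\varepsilon$ is bounded in terms of $\gamma$, and Theorem~\ref{thm:lower} gives $32\cdot16^t\ge n^\gamma$.
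\end{proof}

For the upper bound, each agent optimizes over a smooth set of lotteries, so that rounding errors cause only a second-order loss. We use the smoothness of the $\ell_p$ norm for $p\ge2$ (see~\cite{BCL}):
\begin{equation}\label{eq:smooth}
\|x+h\|_p^2\le\|x\|_p^2+2\|x\|_p\,(v\cdot h)+(p-1)\|h\|_p^2 ,
\end{equation}
where $v$ is the gradient of $\|\cdot\|_p$ at $x$, and $v=0$ if $x=0$. This holds because, by H\"older's inequality, the second derivative of $\frac12\|\cdot\|_p^2$ in direction $h$ is at most $(p-1)\|h\|_p^2$.

\begin{theorem}\label{thm:epsupper}
For all $p\in[2,n]$ and $\varepsilon\in[1/n,1]$, there is a $(1+\varepsilon)$-truthful mechanism with $O(\sqrt{p/\varepsilon}\,\log n)$ thresholds and distortion $O(n^{1/2+1/p})$.
\end{theorem}

\begin{proof}
Let $\eta=\sqrt{\varepsilon/p}/16$ and $\delta=1+\eta$, and use just enough thresholds to have $\tau\le\eta/n$. Their number is $O(\log(n/\eta)/\eta)=O(\sqrt{p/\varepsilon}\,\log n)$. A sincere ballot satisfies $0\le u(a)-\hat u(a)\le\eta\,(u(a)+1/n)$ for every item $a$.

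We define a serial mechanism. Restrict all vectors to the available set $A$, write $\|\cdot\|$ for the $\ell_p$ norm, and write $z_+$ for the positive part of a vector $z$. Let $z=\hat u-(\hat u(A)/|A|)\one$. Let $v=(z_+/\|z_+\|)^{p-1}$ entrywise, with $v=0$ if $z_+=0$. Then $v\ge0$, $v\cdot z=\|z_+\|$, and the dual norm of $v$ is at most $1$. The claim vector is $y=\lambda v$, where $\lambda=n^{-1/2-1/p}$. By H\"older's inequality, $\|y\|_1\le\lambda n^{1/p}=n^{-1/2}$.

Consider the sincere ballot of $u$, and put
\[
z^*=u-\mu\one,\qquad h=z^*-z,\qquad P=\|z^*_+\|,\qquad R=v\cdot z^*=\|z_+\|+v\cdot h .
\]
Then $U(y)=\mu+\lambda R$ and $R\le P$, while every ballot has $U(y')\le\mu+\lambda P$. We bound the loss $\lambda(P-R)$. Since $P\le\|z_+\|+\|h\|$ and $R\ge\|z_+\|-\|h\|$, we have $P-R\le2\|h\|$. Let $b=n^{1/p}(\mu+1/n)$. Averaging does not increase the norm, and $0\le u\le z^*_++\mu\one$, so
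\[
\|h\|\le2\|u-\hat u\|\le2\eta\,(P+b).
\]

If $P\le b$, then $\lambda(P-R)\le8\eta\lambda b=8\eta n^{-1/2}(\mu+1/n)\le\frac\varepsilon2(\mu+1/n)$, where we used $\varepsilon\ge1/n$.

If $P>b$, then $\|h\|\le4\eta P$ and $R\ge(1-8\eta)P\ge0$. Entrywise, $z^*_+\le|z_++h|$. Hence~\eqref{eq:smooth} with $x=z_+$ gives $P^2\le R^2+p\|h\|^2$, and therefore $P-R\le(P^2-R^2)/P\le16p\eta^2P\le\frac\varepsilon2P$.

In both cases,
\[
1/n+U(y)\ge(1-\varepsilon/2)\,(1/n+\mu+\lambda P).
\]
Since $(1-\varepsilon/2)(1+\varepsilon)\ge1$, this proves~\eqref{eq:ic} for $\alpha=1+\varepsilon$. Moreover, $\mu+\lambda P\ge\lambda\max_{a\in A}u(a)$, so the same inequality yields $\sw\ge\frac\lambda4\sum_i\E[\max_{a\in A_i}u_i(a)]$. Finally, $Q\le\sqrt n$ and $\sw\ge1/2$. By Lemma~\ref{lem:serial}, the distortion is at most $6(2\sqrt n+4/\lambda)$.
\end{proof}

Taking $\gamma=1-d$ in Theorem~\ref{thm:epslower}, and a constant $p$ with $1/2+1/p<d$ in Theorem~\ref{thm:epsupper}, we obtain the following.

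\begin{corollary}
Fix $d\in(1/2,1)$. For all sufficiently large $n$ and all $\varepsilon\in[1/n,1]$, the least number of thresholds with which a $(1+\varepsilon)$-truthful mechanism can have distortion at most $n^d$ is $\Theta(\log n/\sqrt\varepsilon)$. The hidden constants depend only on $d$.
\end{corollary}

\section{Conclusion and Open Problems}

We showed that, in unit-sum one-sided matching without money, truthful threshold mechanisms improve on the uniformly random matching by at most a constant factor. We also gave tight bounds for approximately truthful mechanisms in several ranges of the parameters. The main question left open is the best distortion for constant $t\ge3$ and $n^{1/(2t-2)}<\alpha<n^{1-1/t}$. We also do not know how many thresholds a $(1+\varepsilon)$-truthful mechanism needs for distortion $O(\sqrt n)$ when $\varepsilon$ is small; Theorem~\ref{thm:epsupper} with $p=\log n$ is within a factor $O(\sqrt{\log n})$ of the lower bound. Finally, our results concern sincere reports, and it would be interesting to study the welfare of threshold mechanisms at equilibrium.

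\end{document}
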